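# Time-uniform and optimal filtering for stochastic compartmental models with over-dispersed partial observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The LawPAL filter of Whitehouse (2025) is known to recover disease states and reporting probabilities in the large population limit. That result fixes the time horizon and the initial distribution, and gives no rate. For a class of single-outbreak models we bound the state error, simultaneously at all times, by a constant times $k^{-1/2}$, where $k$ is the expected initial number infected. For SEIR models we show that the reporting probabilities are recovered at the minimax rate over every horizon. We also compare LawPAL with the exact filter. Its likelihood is asymptotically exact, but its credible intervals generally are not, and an explicit variance correction makes its posterior for each reporting probability exact in total variation. Finally, we show that recovery can fail for bounded $k$, and that in stable endemic models it generally fails at times of the order of the population size.

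## 1 Introduction

Stochastic compartmental models describe an epidemic through the numbers of individuals in each disease state. These numbers are seen only through incomplete case reports, and exact filtering is infeasible in large populations. Assumed density methods replace the filter by a multinomial or Poisson approximation (Whiteley and Rimella, 2021; Whitehouse et al., 2023). The LawPAL algorithm of Whitehouse (2025) adds a Laplace step to handle reporting probabilities that vary randomly over time.

Theorem 1 of Whitehouse (2025) is the result we improve. It shows that, at each fixed time, the scaled LawPAL intensities and the estimated reporting probability converge almost surely to the correct limits as the population size $n$ grows. Related theory also fixes the horizon. Rimella et al. (2025) obtain bounds of order $n^{-1/2}$ for individual-based models, and Pein et al. (2026) find an $n^{-1/2}$ detection threshold for changepoints under binomial reporting. Comparisons of Poisson approximations with particle filters have been numerical (Hao et al., 2024; Whitehouse, 2025).

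An outbreak, however, lasts for a time of order $\log n$, and it often starts from a tiny fraction of the population. The Swiss Covid-19 fit of Whitehouse (2025) has about 40 initial infections among 8.57 million people. The latent process has been studied on these scales (Barbour and Reinert, 2013; Barbour et al., 2015), but we know of no corresponding result for assumed density filters.

We give the model in Section 2, and the algorithm and a key property of its update in Section 3. Section 4 contains four results.

- Theorem 1 adds rates and logarithmic horizons to the original theorem, under its own hypothesis.
- Theorem 2, the main result, covers all times and vanishing initial fractions in single-outbreak models.
- Theorem 3 gives a matching lower bound for the reporting probabilities.
- Theorem 4 identifies the exact filter and likelihood asymptotically.

Section 5 verifies the assumptions for SEIR models and shows where recovery fails.

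## 2 Model

### 2.1 Notation

For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries, and inequalities are entrywise. The vector of ones is $\mathbf 1$, and $\eta(v)=v/|v|$ for nonzero $v\ge0$. We write $\|\cdot\|_p$ for the $L^p$ norm, $p\geq1$, and $d_{\rm TV}$ for total variation distance. Constants $C,c>0$ may change from line to line. They never depend on $n$, on time, or on the reporting probabilities. By Rosenthal's inequality, every binomial variable $X$ satisfies

$$\|X-\mathbb EX\|_p\le C_p\big(\sqrt{\mathbb EX}+1\big).\tag{1}$$

### 2.2 Latent compartmental model

There are $n$ individuals and $m$ compartments, with initial counts $x_0\sim\mathrm{Mult}(n,\pi_0)$. At step $t$ the individuals move independently, given the past, according to a stochastic matrix $K_{t,\eta(x_{t-1})}$. Let $Z_t^{(k,l)}$ count the moves from $k$ to $l$, so that $x_t=Z_t^\top\mathbf 1$. Define

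$$\Phi_t(v)^{(k,l)}=v^{(k)}K_{t,\eta(v)}^{(k,l)},\qquad \nu_0=\pi_0,\qquad N_t=\Phi_t(\nu_{t-1}),\qquad \nu_t=N_t^\top\mathbf 1,$$

with $\Phi_t(0)=0$. The map $\Phi_t$ is homogeneous of degree one, and its row sums are $v$. The noise variables are $\xi_0=x_0-n\pi_0$ and $\xi_t=Z_t-\Phi_t(x_{t-1})$.

#### 2.2.1 SEIR example

Each of finitely many groups has compartments $S,E,I,R$. A susceptible in group $g$ is exposed with probability $1-\exp(-\sum_h\beta_t^{(g,h)}\eta^{(I_h)})$. The moves $E\to I$ and $I\to R$ have probabilities $\alpha,\gamma\in(0,1)$. With one group this is the SEIR model of Whitehouse (2025), reparametrized.

### 2.3 Over-dispersed observation model

One pair $(i,j)$ is observed. Write $M^\circ=M^{(i,j)}$ for any matrix $M$, and $z_t=nN_t^\circ$. Given the latent process and the reporting probabilities $q_t$, the observations are independent, with $y_t\sim\mathrm{Bin}(Z_t^\circ,q_t)$.

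Under the prior, the $q_t$ are independent of each other and of the latent process. Their density $f$ is that of $\mathcal N(\mu,\sigma^2)$ truncated to $[0,1]$, where $0<\mu<1$.

## 3 Approximate filtering and marginal likelihood

**Algorithm 1 (LawPAL; Whitehouse, 2025).** Set $\bar\lambda_0=n\pi_0$. For $t\ge1$:

1. Set $\Lambda_t=\Phi_t(\bar\lambda_{t-1})$.
2. Let $\bar q_t\geq0$ be the larger root of $q^2+(\Lambda_t^\circ\sigma^2-\mu)q-y_t\sigma^2=0$.
3. Set $s_t^2=(y_t/\bar q_t^2+\sigma^{-2})^{-1}$, with $0/0=0$.
4. Obtain $\bar\Lambda_t$ from $\Lambda_t$ by replacing the observed entry with $y_t+(1-\bar q_t)\Lambda_t^\circ$.
5. Set $\bar\lambda_t=\bar\Lambda_t^\top\mathbf 1$.

The posterior of $q_t$ is approximated using $\mathcal N(\bar q_t,s_t^2)$, and the likelihood increment by

$$\hat p_t=e^{-\bar q_t\Lambda_t^\circ}\frac{(\bar q_t\Lambda_t^\circ)^{y_t}}{y_t!}\,f(\bar q_t)\sqrt{2\pi}\,s_t .$$

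These formulas follow the derivation in Whitehouse (2025). The algorithm displayed there has misprints in the root, the variance and the likelihood increment.

Put $d_t=\bar\Lambda_t^\circ-\Lambda_t^\circ$ and $\psi(q)=q(q-\mu)/\sigma^2$. The next lemma says that an update is either bounded or directed towards the truth.

**Lemma 1.** For any $0\le y_t\le Z_t^\circ$:

(a) $d_t=y_t-\bar q_t\Lambda_t^\circ=\psi(\bar q_t)$ and $-\Lambda_t^\circ\le d_t\le y_t$.

(b) If $y_t\le B\Lambda_t^\circ$ with $B\ge1$, then $\bar q_t\le B$ and $|d_t|\le B^2/\sigma^2$.

(c) For every real $u$, $|\bar\Lambda_t^\circ-u|\le\max\{|\Lambda_t^\circ-u|,|Z_t^\circ-u|\}+\sigma^{-2}$.

*Proof.* The identities rearrange lines 2 and 4, and they give $d_t\le y_t$. If $\bar q_t\le1$, then $|d_t|\le\sigma^{-2}$ and $d_t\ge-\Lambda_t^\circ$. If $\bar q_t>1$, then $d_t>0$, so $\bar q_t\Lambda_t^\circ<y_t$ and $\Lambda_t^\circ<\bar\Lambda_t^\circ\le y_t\le Z_t^\circ$. All three claims follow in either case. ∎

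When $z_t>0$, define the relative error

$$r_t=\max\{|Z_t^\circ/z_t-1|,\ |\Lambda_t^\circ/z_t-1|\}.$$

If $r_t\le1/2$, Lemma 1 gives $|d_t|\le9/\sigma^2$ and

$$\bar q_t-q_t=\frac{(y_t-q_tZ_t^\circ)+q_t(Z_t^\circ-\Lambda_t^\circ)-d_t}{\Lambda_t^\circ}.\tag{2}$$

Set $e_t=2\,\mathbb I[r_t\le1/2]\,(|y_t-q_tZ_t^\circ|+9/\sigma^2)/z_t$. Since $r_t$ is determined by $Z_t$ and $y_{1:t-1}$, we can apply (1) conditionally to get

$$1\wedge|\bar q_t-q_t|\le4r_t+e_t,\qquad \|e_t\|_p\le C(z_t^{-1/2}+z_t^{-1}).\tag{3}$$

## 4 Asymptotic filtering theory

In Sections 4.1–4.3 the $q_t$ are arbitrary fixed numbers in $[0,1]$.

### 4.1 Rates for Lipschitz models

Up to the choice of norm, the following is the hypothesis of Whitehouse (2025).

**Assumption 1.** For some $c_K>0$, we have $|K_{t,\eta}-K_{t,\eta'}|\le c_K|\eta-\eta'|$ for all $t,\eta,\eta'$.

**Theorem 1.** Let Assumption 1 hold and put $L=1+2c_K$. For each $p$ and all $n,t\geq1$,

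$$\big\|\,|Z_t-nN_t|+|\Lambda_t-nN_t|+|\bar\Lambda_t-nN_t|\,\big\|_p\le CL^t\sqrt n .$$

If $N_t^\circ>0$, then also $\|1\wedge|\bar q_t-q_t|\|_p\le CL^t/(\sqrt n\,N_t^\circ)$.

*Proof.* Since $|v'|\,|\eta(v)-\eta(v')|\le2|v-v'|$, the map $\Phi_t$ is $L$-Lipschitz. Together with Lemma 1(c) for $u=Z_t^\circ$, this gives

$$|Z_t-nN_t|\le L|x_{t-1}-n\nu_{t-1}|+|\xi_t|,$$

$$|\bar\Lambda_t-Z_t|-\sigma^{-2}\le|\Lambda_t-Z_t|\le L|\bar\lambda_{t-1}-x_{t-1}|+|\xi_t|.$$

Taking column sums does not increase $|\cdot|$, and $\||\xi_t|\|_p\le C\sqrt n$ by (1). Iterating proves the first bound. The second follows from (3) if $z_t\ge1$, and is trivial otherwise. ∎

Taking $p$ large and applying Borel–Cantelli recovers the original theorem. It also extends the statement about states to all $t\le\theta\log n/\log L$, for any $\theta<1/2$. The condition $N_t^\circ>0$ is needed in the original statement too, although it is left implicit there.

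### 4.2 Time-uniform filtering

Fix a set $\mathcal I$ of infected compartments. Write $a(v)=\sum_{k\in\mathcal I}v^{(k)}$ and $a_t=a(\nu_t)$, and suppose $a_0>0$. Call a pair $(k,l)$ *active* unless $k=l\notin\mathcal I$, and suppose that the observed pair is active.

The next two assumptions share a constant $A\ge2$. The first says that every active flow is driven by infected individuals. The second says that the deterministic epidemic rises and then dies out. Neither involves the filter.

**Assumption 2.** For each $t\geq1$, each active pair, and each $v\ge0$ with $|v-\nu_{t-1}|\le1/A$,

$$\Phi_t(v)^{(k,l)}=\sum_{h\in\mathcal I}b_t^{(k,l,h)}(v)\,v^{(h)},$$

where every coefficient satisfies $0\le b(v)\le A$ and $|b(v)-b(\nu_{t-1})|\le A\,b(\nu_{t-1})|v-\nu_{t-1}|$.

**Assumption 3.** There is a time $t_*\geq0$ such that:

(i) $a_s\le Ae^{-|t-s|/A}a_t$ whenever $s\le t\le t_*$ or $t_*\le t\le s$, and $a_t\ge a_{t-1}/A$ for all $t\geq1$.

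(ii) Each active entry of $N_t$, and each infected coordinate of $\nu_t$, is either zero or at least $a_t/A$. For $t\ge t_*$, no infected coordinate of $\nu_t$ is zero.

Define

$$\varepsilon=(na_0)^{-1/2},\qquad \delta_T=\varepsilon+(na_T)^{-1/2},\qquad \delta_T^+=\delta_T+\varepsilon\,(T-t_*)_+ .$$

**Theorem 2.** Let Assumptions 2 and 3 hold. The following bounds hold for all $n$, with $C$ depending only on $p,m,A,\sigma$.

(a) Simultaneously at all times,

$$\Big\|1\wedge\sup_{t\ge1}\big(|\bar\Lambda_t/n-N_t|+|Z_t/n-N_t|\big)\Big\|_p\le C\varepsilon .$$

(b) If $N_t^\circ>0$ for all $t$, then for every $T\geq1$,

$$\Big\|1\wedge\max_{1\le t\le T}\big(r_t+|\bar q_t-q_t|\big)\Big\|_p\le C\delta_T^+ .$$

In particular, $\sup_t|\bar\lambda_t-x_t|/n\to0$ in probability whenever $na_0\to\infty$ with $A$ fixed. The convergence is almost sure if $na_0\ge n^c$. We use the following Gronwall-type lemma, in which $\omega_t=1+|t-t_*|$.

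**Lemma 2.** Suppose $0\le a_t\le Ae^{-|t-t_*|/A}$, and let nonnegative numbers satisfy

$$\rho_t\le U_t+C_0\sum_{s<t}(t-s)a_s\rho_s,\qquad 0\le t\le T.$$

Then, with $C$ depending only on $A$ and $C_0$,

$$Q:=\sum_{t\le T}\omega_ta_t\rho_t\le C\sum_{t\le T}\omega_ta_tU_t,\qquad \rho_t\le U_t+C_0\{1+(t-t_*)_+\}Q .$$

*Proof.* Let $Q_t$ be the partial sums of $Q$. Since $t-s\le\{1+(t-t_*)_+\}\omega_s$, we have $\rho_t\le U_t+C_0\{1+(t-t_*)_+\}Q_{t-1}$. Hence $Q_t\le(1+C_0\omega_t^2a_t)Q_{t-1}+\omega_ta_tU_t$. Iterate, using $\sum_t\omega_t^2a_t\le C$. ∎

*Proof of Theorem 2.* The assumptions imply that active entries of $N_t$ are at most $A^2a_t$. Summing geometric series on each side of $t_*$, they also give

$$a_t\le Ae^{-|t-t_*|/A},\qquad t\,n^{-1/2}\le\sum_{s=0}^t(na_s)^{-1/2}\le C\delta_t.\tag{4}$$

**Step 1: error recursions.** Let $D_t=\max\{|x_t/n-\nu_t|,|\bar\lambda_t/n-\nu_t|\}$. For $t\ge1$, let $\rho_t$ be the smallest number such that

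$$|M^{(k,l)}/n-N_t^{(k,l)}|\le\rho_tN_t^{(k,l)}$$

for every active pair and each $M\in\{Z_t,\Lambda_t,\bar\Lambda_t\}$, with $\rho_t=\infty$ if there is none. Let $\rho_0$ be the largest relative error of an infected coordinate of $x_0/n$, with $0/0=0$. All pairs ending in $\mathcal I$ are active, so the infected coordinates of $x_t/n$ and $\bar\lambda_t/n$ have relative error at most $\rho_t$.

Let $\tau$ be the first $t\geq0$ with $\rho_t>1/2$ or $D_t>1/A$. For $1\le t\le\tau$ and $v\in\{x_{t-1}/n,\bar\lambda_{t-1}/n\}$, Assumption 2 gives, at each active pair,

$$|\Phi_t(v)^{(k,l)}-N_t^{(k,l)}|\le\big(\rho_{t-1}+\tfrac32AD_{t-1}\big)N_t^{(k,l)}\le2N_t^{(k,l)}.\tag{5}$$

If $N_t^{(k,l)}=0$, the corresponding entries of $Z_t,\Lambda_t,\bar\Lambda_t$ vanish, by (5) and Lemma 1(a). Otherwise $N_t^{(k,l)}\ge a_t/A$. Using Lemma 1(c) with $u=z_t$, we obtain for $1\le t\le\tau$

$$\rho_t\le\rho_{t-1}+2AD_{t-1}+\zeta_t,\qquad \zeta_t:=\mathbb I[t\le\tau]\,\frac{A(|\xi_t|+\sigma^{-2})}{na_t}.\tag{6}$$

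For $k\notin\mathcal I$ we have $\bar\lambda_t^{(k)}-\bar\lambda_{t-1}^{(k)}=\sum_{l\ne k}(\bar\Lambda_t^{(l,k)}-\Lambda_t^{(k,l)})$, and similarly for $x_t$ and $\nu_t$. Only active entries occur here, so

$$D_t\le D_0+C\sum_{s=1}^ta_s\rho_s.\tag{7}$$

By (6) and (7), Lemma 2 applies up to time $T\wedge\tau$, with $U_t=\rho_0+2AtD_0+\sum_{s=1}^t\zeta_s$.

**Step 2: bounds up to time $T$.** We may assume $\delta_T\le1$, so that $na_t\ge1/A$ for $t\le T$. The event $\{t\le\tau\}$ is determined at time $t-1$. On it, each active entry of $Z_t$ is conditionally binomial with mean at most $Cna_t$, by (5). The rows of $\xi_t$ sum to zero, so its active entries control the others.

Thus (1) gives $\|\zeta_t\|_p\le C(na_t)^{-1/2}$. It also gives $\|\rho_0\|_p\le C\varepsilon$ and $\|D_0\|_p\le Cn^{-1/2}$. By (4) and Lemma 2,

$$\|U_t\|_p\le C\delta_t,\qquad \|Q\|_p\le C\sum_t\omega_t\big(a_t\varepsilon+\sqrt{a_t/n}\big)\le C\varepsilon.\tag{8}$$

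Lemma 2, (7) and Markov's inequality now yield

$$\Big\|\max_{t\le T\wedge\tau}D_t\Big\|_p\le C\varepsilon,\qquad\Big\|\max_{t\le T\wedge\tau}\rho_t\Big\|_p\le C\delta_T^+,\qquad\mathbb P(\tau\le T)\le(C\delta_T^+)^p.\tag{9}$$

Under the hypothesis of (b), we have $r_t\le\rho_t$ and $\sum_{t\le T}\|e_t\|_p\le C\delta_T$. So (3) and (9) prove (b).

**Step 3: the rest of the epidemic.** For (a) we may assume that $\varepsilon$ is small. Let $T$ be the first $t\ge t_*$ with $a_t\le\varepsilon$. Since $n\ge\varepsilon^{-2}$,

$$T-t_*\le C\log(1/\varepsilon),\qquad na_T\ge\min(n\varepsilon,na_0)/A\ge1/(A\varepsilon).$$

Hence $\delta_T^+\le C\sqrt\varepsilon$. Put $\kappa=1/(2A^2)$. By (9) with exponent $2p$, the event $\Omega_0=\{\tau>T,\ D_T\le\kappa/2\}$ fails with probability at most $C\varepsilon^p$.

An inactive entry of a matrix is its column sum minus active entries. On $\Omega_0$, the errors in (a) for $t\le T$ are therefore at most $C(D_0+Q)$. It remains to bound the total active flow after $T$.

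Let $B_t$ be the $\mathcal I\times\mathcal I$ matrix with $(l,h)$ entry $(1+A\kappa)\sum_kb_t^{(k,l,h)}(\nu_{t-1})$. Write $v_{\mathcal I}$ for the infected part of $v$. For $t\ge t_*$ and $v\geq0$, set

$$V_t(v)=a(v)+\sum_{s>t}\mathbf 1^\top B_s\cdots B_{t+1}v_{\mathcal I}.$$

We have $B_t\nu_{t-1,\mathcal I}=(1+A\kappa)\nu_{t,\mathcal I}$ and $v_{\mathcal I}\le A\,a(v)\nu_{t,\mathcal I}/a_t$. As $1+A\kappa\le e^{1/(2A)}$, Assumption 3(i) gives $a(v)\le V_t(v)\le C_1a(v)$ for a constant $C_1$. By Assumption 2, for $t>t_*$,

$$V_t(\Phi_t(v)^\top\mathbf 1)\le V_{t-1}(v)-a(v)\quad\text{if }|v/n-\nu_{t-1}|\le\kappa.\tag{10}$$

Let $\tau'$ be the first $t>T$ with $D_t>\kappa$. Let $J(M)$ be the sum of the active entries of $M$, and put $c_0=1/(2m^2A)$. Work on $\Omega_0$, with $T<t\le\tau'$. Given the past, $V_t(x_t)+c_0J(Z_t)$ is a sum of independent individual contributions in $[0,C_1+1]$. By (10), its conditional mean is at most

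$$V_{t-1}(x_{t-1})-\tfrac12a(x_{t-1})\le\{1-1/(2C_1)\}V_{t-1}(x_{t-1}).$$

Since $e^u\le1+u+u^2$ on $[0,1]$, for a small constant $\theta>0$ the process

$$\exp\Big\{\theta V_t(x_t)+\theta c_0\sum_{T<s\le t}J(Z_s)\Big\},$$

stopped at $\tau'$, is a supermartingale. Its value at $T$ is at most $e^{Cn\varepsilon}$. By the maximal inequality,

$$\sum_{T<t\le\tau'}J(Z_t)\le Cn\varepsilon$$

outside an event of probability at most $e^{-n\varepsilon}\le e^{-1/\varepsilon}\le C\varepsilon^p$.

For the filter, (10) and $d_t\le y_t\le J(Z_t)$ give

$$V_t(\bar\lambda_t)\le V_{t-1}(\bar\lambda_{t-1})-a(\bar\lambda_{t-1})+C_1J(Z_t).$$

Summing shows that $\sum_{T<t\le\tau'}a(\bar\lambda_{t-1})\le Cn\varepsilon$. The sums of $J(\Lambda_t)$ and $J(\bar\Lambda_t)$ then obey the same bound. Also $\sum_{t>T}J(N_t)\le Ca_T\le C\varepsilon$.

States change only through active entries, so $D_t\le D_T+C\varepsilon\le\kappa$ for every finite $t\in(T,\tau']$. Hence $\tau'=\infty$, and the errors after $T$ are at most $C(D_T+\varepsilon)$. Outside an event of probability $C\varepsilon^p$, the supremum in (a) is thus at most $C(D_0+Q+\varepsilon)$. Now (8) completes the proof. ∎

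### 4.3 Optimal recovery of reporting probabilities

**Theorem 3.** Consider either one fixed model satisfying Assumptions 2 and 3, or the SEIR family of Proposition 1(b) below, in which $a_0$ ranges over $(0,1/2]$. Suppose $N_t^\circ>0$ for all $t$. For an estimator $\hat q$, let

$$\mathrm{Risk}_T(\hat q)=\sup_{q_{1:T}\in[0,1]^T}\mathbb E\Big[1\wedge\max_{t\le T}|\hat q_t-q_t|\Big].$$

Then for all $n,T\geq1$, with constants depending only on the model or family,

$$c\,(1\wedge\delta_T)\le\inf_{\hat q}\mathrm{Risk}_T(\hat q)\le\mathrm{Risk}_T(\bar q)\le C\,(1\wedge\delta_T).$$

The infimum may include estimators that see the whole latent path.

So uniform recovery up to time $T_n$ is possible if and only if $na_0\to\infty$ and $na_{T_n}\to\infty$. Whenever it is possible, LawPAL achieves it at the best rate.

*Proof.* For a fixed model, $a_0$ is constant and $(T-t_*)_+\le Ca_T^{-1/2}$, so $\delta_T^+\le C\delta_T$. For the SEIR family, use Proposition 1(b). In both cases Theorem 2(b) holds with $\delta_T$ in place of $\delta_T^+$, which gives the upper bound.

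For the lower bound we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose $\mathbb P(Z_t^\circ\le u)\ge1/2$ for some $t\le T$ and $u\ge1$. Compare $q_t=1/2+h$ with $q_t=1/2$, where $h=1/(4\sqrt u)$, keeping the other probabilities fixed.

Given a latent path with $Z_t^\circ\le u$, the two laws of the data have Kullback–Leibler divergence at most $4uh^2=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks therefore sum to at least $h/4$, and the minimax risk is at least $c/\sqrt u$.

In both cases $\mathbb EZ_1^\circ\le Cna_0$, so taking $t=1$ gives the lower bound $c(1\wedge\varepsilon)$. By the upper bound, we can choose $M\geq1$ such that $\delta_t\le2M^{-1/2}$ implies $\mathbb P(r_t\le1/2)\ge1/2$. If $na_0\le AM$, we are done. Otherwise let $t$ be the last time in $[1,T]$ with $na_t\ge M$. Then $na_t\le\max(na_T,AM)$, and $Z_t^\circ\le Cna_t$ with probability at least $1/2$. This gives the remaining lower bound $c\{1\wedge(na_T)^{-1/2}\}$. ∎

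### 4.4 Comparison with the exact filter

Now let the $q_t$ be drawn from their prior. Fix a model satisfying Assumption 1, with $N_t^\circ>0$ for all $t$. We let $n\to\infty$ in either of two regimes.

- **Fixed horizon.** $T$ is fixed, and each $\Phi_t$ is differentiable at $\nu_{t-1}$.
- **Growing horizon.** Assumptions 2 and 3 hold, the coefficients $b$ have uniformly bounded first and second derivatives, and $T=T_n$ is any sequence with $z_T\to\infty$.

Our correction uses the linear noise approximation, which goes back to Kurtz (1971) and is used for epidemic inference by Narci et al. (2021) and Fintzi et al. (2022). Let $\dot\Phi_t$ be the derivative of $\Phi_t$ at $\nu_{t-1}$, and write $\Sigma(w)=\mathrm{diag}(w)-ww^\top$. Define

$$g_0\sim\mathcal N(0,\Sigma(\pi_0)),\qquad W_t=\dot\Phi_t(g_{t-1})+\Gamma_t,\qquad g_t=W_t^\top\mathbf 1 .$$

Here $g_0$ and all rows of the matrices $\Gamma_t$ are independent. Row $k$ of $\Gamma_t$ is centred Gaussian with covariance $\nu_{t-1}^{(k)}\Sigma(K_{t,\nu_{t-1}}^{(k,\cdot)})$. Put

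$$\phi_t=\frac{\mathrm{Var}(W_t^\circ)}{N_t^\circ},\qquad\tilde s_t^2=s_t^2\{1+\bar q_t(\phi_t-1)\},$$

with $\tilde s_t=s_t$ if $\bar q_t\ge1$. Computing $\phi_t$ requires one $m\times m$ covariance recursion, whose cost per step does not depend on $n$.

**Lemma 3.** In either regime, take any sequence $t=t_n\le T$. Then $\phi_t$ is bounded and $\Lambda_t^\circ-z_t=o_{\mathbb P}(\sqrt{z_t})$. If $\phi_t\to\phi$, then $(Z_t^\circ-z_t)/\sqrt{z_t}\Rightarrow\mathcal N(0,\phi)$.

*Proof.* Iterating the linear recursion defines linear functionals $G_{s,t}$ such that $W_t^\circ=G_{0,t}(g_0)+\sum_{s=1}^tG_{s,t}(\Gamma_s)$ for arbitrary inputs $g_0,\Gamma_s$. Let $\mathcal E_s(v)=\Phi_s(v)-N_s-\dot\Phi_s(v-\nu_{s-1})$. Then

$$\begin{aligned}Z_t^\circ-z_t&=\sum_{s=0}^tG_{s,t}(\xi_s)+n\sum_{s=1}^tG_{s,t}\big(\mathcal E_s(x_{s-1}/n)\big),\\ \Lambda_t^\circ-z_t&=\sum_{s=1}^{t-1}G_{s,t}(\bar\Lambda_s-\Lambda_s)+n\sum_{s=1}^tG_{s,t}\big(\mathcal E_s(\bar\lambda_{s-1}/n)\big).\end{aligned}\tag{11}$$

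Consider first a growing horizon. We claim that

$$|G_{s,t}|\le C(1+t-s)\,a_t/a_s.\tag{12}$$

For $s\ge t_*$, start the linear recursion without noise from a vector $v_s$ with $|v_s|\le1$, and call its states $v_u$. Put $\dot\rho_s=A/a_s$. For $u>s$, let $\dot\rho_u$ be the largest ratio $|\dot\Phi_u(v_{u-1})^{(k,l)}|/N_u^{(k,l)}$ over active pairs, with $0/0=0$. Differentiating Assumption 2 and arguing as for (7) gives

$$\dot\rho_u\le\dot\rho_{u-1}+A|v_{u-1}|,\qquad|v_u|\le1+C\sum_{s<w\le u}a_w\dot\rho_w .$$

Apply Lemma 2 with both the origin and the peak at $s$, and with $U_u=A/a_s+A(u-s)$. It gives $Q\le C$ and $\dot\rho_t\le A/a_s+C(1+t-s)$, which proves (12). For $s<t_*$, the finitely many extra steps change only the constant.

Since the model is fixed, $a_t/a_s\le Ce^{-(t-s)/A}$ for all $s\le t$. Hence $z_t\to\infty$, $t=O(\log n)$, and

$$\sum_s|G_{s,t}|\le C,\qquad\sum_s|G_{s,t}|^2a_s\le Ca_t,\qquad\sum_s|G_{s,t}|a_s\le Ct^2a_t.\tag{13}$$

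On $\{\tau>t\}$, Taylor expansion of the coefficients $b$ bounds the active entries of each $\mathcal E_s$ in (11) by $Ca_sD_{s-1}(D_{s-1}+\rho_{s-1})$. The rows of $\mathcal E_s$ sum to zero, so the same bound holds for its other entries. By (9),

$$\mathbb P(\tau>t)\to1,\qquad\max_{s\le t}D_s=O_{\mathbb P}(n^{-1/2}),\qquad\max_{s\le t}\rho_s=O_{\mathbb P}(z_t^{-1/2}).$$

Both remainder sums in (11) are therefore $O_{\mathbb P}(t^2n^{-1/2}\sqrt{z_t})=o_{\mathbb P}(\sqrt{z_t})$. Also $|d_s|\le9/\sigma^2$ for $s<\tau$, so (13) proves the claim about $\Lambda_t^\circ$.

Reveal the individuals one at a time within each step. Then $z_t^{-1/2}\sum_sG_{s,t}(\xi_s)$ is a martingale sum with increments at most $Cz_t^{-1/2}$. For $s\geq1$, the conditional variance of $G_{s,t}(\xi_s)$ is

$$n\sum_k\sum_{l<l'}v^{(k)}K_{s,v}^{(k,l)}K_{s,v}^{(k,l')}\big(G_{s,t}^{(k,l)}-G_{s,t}^{(k,l')}\big)^2,\qquad v=x_{s-1}/n .$$

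With $\nu_{s-1}$ in place of $v$, these variances and the variance at time zero sum to exactly $z_t\phi_t$. At least one of $(k,l)$ and $(k,l')$ is active. Each weight is therefore an active entry of $\Phi_s(v)$ times an entry of $K_{s,v}$, and (13) gives $\phi_t\le C$. By (5) and Assumption 1, on $\{\tau>t\}$ the replacement changes the total by at most

$$Cn\sum_s|G_{s,t}|^2a_s(\rho_{s-1}+D_{s-1})=o_{\mathbb P}(z_t).$$

We now apply the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2). It states that if the increments are bounded by constants tending to zero, and the total conditional variance tends in probability to a constant $\phi$, then the sum converges in law to $\mathcal N(0,\phi)$.

For a fixed horizon the $G_{s,t}$ are constants. Theorem 1 and differentiability make the remainder sums $o_{\mathbb P}(\sqrt n)$, and the $d_s$ are bounded with probability tending to one. The conditional variances converge by continuity, so the same argument applies. ∎

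**Theorem 4.** Let $p(\cdot)$ denote laws under the exact model. In either regime:

(a) The data are asymptotically independent of the latent path:

$$\mathbb E\,d_{\rm TV}\big(p(Z_{1:T}\mid y_{1:T}),\,p(Z_{1:T})\big)=O(z_T^{-1/2}).$$

(b) The corrected LawPAL posterior is asymptotically exact:

$$\max_{t\le T}\mathbb E\,d_{\rm TV}\big(p(q_t\mid y_{1:T}),\,\mathcal N(\bar q_t,\tilde s_t^2)\big)\to0 .$$

The same holds with the filter $p(q_t\mid y_{1:t})$ in place of $p(q_t\mid y_{1:T})$.

(c) The uncorrected LawPAL likelihood is asymptotically exact:

$$\sum_{t\le T}\log\hat p_t-\log p(y_{1:T})=O_{\mathbb P}(z_T^{-1/2}).$$

*Proof.* Theorem 1, or Theorem 2(b) with $\delta_t^+\le C(na_t)^{-1/2}$ and (4), gives

$$\Delta:=\sum_{t\le T}\big\{\mathbb E(1\wedge r_t)+z_t^{-1/2}\big\}=O(z_T^{-1/2}).$$

(a) Let $\mathsf b_{z,y}(q)$ be the $\mathrm{Bin}(z,q)$ probability of $y$, and let $P_z(y)=\int_0^1\mathsf b_{z,y}f$. Pascal's rule gives $\mathsf b_{z+1,y}-\mathsf b_{z,y}=q\,\mathsf b_{z+1,y}'/(z+1)$. Integrating by parts against $f$ and summing over $y$,

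$$\sum_y|P_{z+1}(y)-P_z(y)|\le\frac{f(1)+\int_0^1|(qf)'|}{z+1}.$$

It follows that $d_{\rm TV}(P_{Z_t^\circ},P_{\lceil z_t\rceil})\le C(1\wedge r_t)+C/z_t$.

Put $\tilde p=\bigotimes_{t\le T}P_{\lceil z_t\rceil}$. Given the latent path, the data have law $\bigotimes_tP_{Z_t^\circ}$. Their joint law with the path is therefore within $C\Delta$ of $p(Z_{1:T})\otimes\tilde p$. In particular,

$$d_{\rm TV}(p(y_{1:T}),\tilde p)\le C\Delta.\tag{14}$$

So the joint law is within $C\Delta$ of the product of its marginals, which is (a).

(b) It suffices to treat a sequence $t=t_n\le T$ along which $\phi_t\to\phi$. Put

$$X=(Z_t^\circ-z_t)/\sqrt{z_t},\qquad u=y_t/z_t,\qquad h=\sqrt{z_t}\,(q_t-u).$$

Since $u-q_t\to0$ in probability, we may restrict to $u\in[u_0,1-u_0]$ and let $u_0\downarrow0$ at the end.

Given the latent path and the data, $q_t$ has density proportional to $f(q)q^{y_t}(1-q)^{Z_t^\circ-y_t}$, where $f$ is positive and continuous. Apply the normal approximation to the beta density, which follows from Stirling's formula and Scheffé's lemma. It shows that the conditional law of $h$ is within $o(1)$ of $\mathcal N(-uX,u(1-u))$ in total variation. This holds uniformly for such $u$ and for bounded $X$, and $X$ is tight by Lemma 3.

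Now average over the posterior of $X$. By (a), this posterior may be replaced by the prior law of $X$ at an expected cost of $o(1)$. That law converges weakly to $\mathcal N(0,\phi)$. The kernel $w\mapsto\mathcal N(-uw,u(1-u))$ is Lipschitz in total variation, uniformly for such $u$. A Skorokhod coupling therefore shows that the posterior of $h$ is, in expectation, within $o(1)$ of

$$\mathcal N\big(0,\ u(1-u)+u^2\phi\big).$$

Finally, Lemmas 1 and 3 give, in probability,

$$\sqrt{z_t}\,(\bar q_t-u)=\sqrt{z_t}\,\frac{u(z_t-\Lambda_t^\circ)-d_t}{\Lambda_t^\circ}\to0,\qquad z_ts_t^2-u\to0 .$$

Thus $z_t\tilde s_t^2-\{u(1-u)+u^2\phi\}\to0$, which proves the claim. For the filter, take the horizon to be $t_n$.

(c) For $0\le y\le z$ we have $P_z(y)=\mathbb Ef(B)/(z+1)$, where $B\sim\mathrm{Beta}(y+1,z-y+1)$. As $f$ is Lipschitz and bounded below on $[0,1]$, uniformly in such $y$,

$$P_z(y)\le C/(z+1),\qquad\log P_z(y)=\log\{f(y/z)/z\}+O(z^{-1/2}).\tag{15}$$

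Consider the event that $r_t\le1/2$ and $\sqrt{z_t}\le y_t\le\min(z_t,\Lambda_t^\circ)$ for all $t\le T$. Given the latent path and $y_{1:t-1}$, the second condition excludes at most $\sqrt{z_t}+2r_tz_t+2$ possible values of $y_t$. By (15), the event fails with probability at most $C\Delta$.

On the event, Lemma 1 gives $\bar q_t\le1$ and $\bar q_t\Lambda_t^\circ=y_t+O(1)$. Also $s_t=\bar q_ty_t^{-1/2}\{1+O(1/y_t)\}$. Stirling's formula and (15) yield

$$\log\hat p_t=\log\{f(\bar q_t)/\Lambda_t^\circ\}+O(1/y_t)=\log P_{\lceil z_t\rceil}(y_t)+O(r_t+z_t^{-1/2}).$$

Hence $\sum_t\log\hat p_t=\log\tilde p(y_{1:T})+O_{\mathbb P}(\Delta)$. By (14), $\mathbb E|1-\tilde p(y_{1:T})/p(y_{1:T})|\le C\Delta$, which finishes the proof. ∎

## 5 Examples

### 5.1 SEIR models

Let $\mathcal I$ consist of the exposed and infective compartments in Section 2.2.1.

**Proposition 1.**

(a) Suppose each $\beta_t^{(g,h)}$ is nonincreasing in $t$, with a positive limit. Fix $\pi_0$ with $a_0>0$ and with susceptibles in every group. Then Assumptions 1–3 and the smoothness conditions of Section 4.4 hold.

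(b) Take one group, a constant $\beta>\gamma$, and $\pi_0=(1-a_0,\vartheta a_0,(1-\vartheta)a_0,0)$ with $\vartheta\in[0,1]$ fixed. Then Assumptions 2 and 3 hold with one constant $A$ for all $a_0\in(0,1/2]$. Moreover, Theorem 2(b) holds with $\delta_T$ in place of $\delta_T^+$, uniformly in $a_0$.

Part (a) includes the control-intervention model of Whitehouse (2025).

*Proof.* (a) Assumption 1 is immediate. The total deterministic flow out of the exposed compartments is at most one, and likewise for the infective compartments. So $\sum_ta_t\le1/\alpha+1/\gamma$, and the susceptible fractions decrease to positive limits. With $\chi(u)=(1-e^{-u})/u$, the only nonconstant coefficients are

$$b(v)=\beta_t^{(g,h)}\eta^{(S_g)}\chi\Big(\sum_{h'}\beta_t^{(g,h')}\eta^{(I_{h'})}\Big),\qquad\eta=\eta(v).$$

They have uniformly bounded derivatives near the trajectory and are bounded below on it. This gives Assumption 2 and the smoothness conditions.

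Write $\nu_{t,\mathcal I}=M_t\nu_{t-1,\mathcal I}$. The matrices $M_t$ converge to a primitive matrix $M_\infty$ with the same zero pattern. So $a_t\asymp a_{t-1}$, and from some time $t_*$ onwards every infected coordinate is of order $a_t$. This gives Assumption 3(ii).

By monotonicity, $M_t\ge(1-Ca_{t-1})M_\infty$. Suppose the Perron root of $M_\infty$ were at least one. Its positive left eigenvector $w$ would then satisfy $w^\top\nu_{t,\mathcal I}\ge(1-Ca_{t-1})w^\top\nu_{t-1,\mathcal I}$ for large $t$. As $\sum_t a_t<\infty$, this would keep $a_t$ bounded below, a contradiction. The root is thus less than one, and the resulting geometric decay gives Assumption 3(i).

(b) Write $\nu_t=(S_t,E_t,I_t,R_t)$ and $\mathcal R=\beta/\gamma$. Then $S_t\ge e^{-\mathcal R}/2$, and $M_t=M(b_t)$, where

$$M(b)=\begin{pmatrix}1-\alpha&b\\ \alpha&1-\gamma\end{pmatrix},\qquad b_t=\beta S_{t-1}\chi(\beta I_{t-1}).$$

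All entries are bounded above and below uniformly in $a_0$. So Assumption 2, Assumption 3(ii) for any $t_*\ge1$, and $a_t\asymp a_{t-1}$ hold uniformly. The Perron root of $M(b)$ is above one if $b>\gamma$, and below one if $b<\gamma$.

Choose $S^+\in(1/\mathcal R,1)$ so that $S_{t-1}\ge S^+$ implies $b_t\ge(\beta+\gamma)/2$. Let $t_*$ be the first $t\ge1$ with $S_t<S^+$. Up to $t_*$ the growth is uniformly geometric, so $t_*$ is finite.

For the decay, put $H(v)=\log v^{(1)}+\mathcal Rv^{(4)}$ and $\Psi(u)=\log u+\mathcal R(1-u)$. The function $H$ is constant along $\nu_t$, which is the classical final size invariant, and

$$\Psi(v^{(1)})=H(v)+\mathcal R\{a(v)+1-|v|\}.\tag{16}$$

In particular $\Psi(S_t)\le\mathcal Ra_t$. Since $\Psi>0$ on $[1/\mathcal R,1)$, there is $S^-<1/\mathcal R$ with $\Psi\ge c$ on $[S^-,S^+]$. As $\sum_t a_t\le C$, the sequence $S_t$ spends at most $C$ steps in that interval. From some time $t_1\le t_*+C$ onwards, $S_t<S^-$ and $b_{t+1}\le\beta S^-<\gamma$. This proves Assumption 3(i) uniformly.

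To sharpen the rate, return to Step 2 of Theorem 2. Enlarge $A$ so that $2/A<\min(e^{-\mathcal R}/2,\ 1/\mathcal R-S^-)$. Put

$$\Xi=D_0+\sum_{s=1}^Ta_s\zeta_s,\qquad\text{so that}\qquad\|\Xi\|_p\le Cn^{-1/2}.$$

Let $v_t$ be $x_t/n$ or $\bar\lambda_t/n$, and consider times $t<\tau$ with $t\le T$. Since $|d_t|\le9/\sigma^2$, we have $|v_t-\Phi_t(v_{t-1})^\top\mathbf 1|\le Ca_t\zeta_t$. Thus $\big||v_t|-1\big|\le C\Xi$. The susceptible coordinates are bounded below, and

$$H(\Phi_t(v)^\top\mathbf 1)-H(v)=\beta v^{(3)}(1-1/|v|).$$

Summing the increments gives $|H(v_t)-H(\nu_t)|\le C\Xi$.

For $t\ge t_1$ we have $\Psi'\ge c$ between $v_t^{(1)}$ and $S_t$. So (16) controls the susceptible coordinate, and the total mass then controls the removed coordinate. This gives $D_t\le C(\Xi+a_t\rho_t)$. Substituting into (6),

$$\rho_t\le(1+Ca_{t-1})\rho_{t-1}+C\Xi+\zeta_t,\qquad t_1<t\le T\wedge\tau .$$

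At earlier times, Lemma 2 gives $\rho_t\le U_T+CQ$. Hence $\max_{t\le T\wedge\tau}\rho_t\le C(U_T+Q+T\Xi)$. By (4) and (8), this has $L^p$ norm at most $C\delta_T$. The rest of Step 2 is unchanged. ∎

### 5.2 A bounded initial number infected

The condition $na_0\to\infty$ cannot be replaced by a fixed lower bound on $na_0$. In Proposition 1(b), take $a_0=k/n$ with fixed $k\ge A^2\mu/\sigma^2$. With probability tending to $e^{-k}$, nobody is ever infected and every $y_t$ is zero.

On that event $\bar q_t=(\mu-\sigma^2\Lambda_t^\circ)_+$. For $t\le t_*$, either $z_t=0$ or $z_t\ge k/A^2\ge\mu/\sigma^2$. By induction, $d_t=0$ and $\bar\lambda_t=n\nu_t$ up to $t_*$. Moreover,

$$1-S^+<a_{t_*}+R_{t_*}\le\sum_{t\le t_*}a_t\le Ca_{t_*}.$$

LawPAL therefore estimates that at least $cn$ individuals are infected, although no case has occurred.

### 5.3 Over-confidence of credible intervals

By Theorem 4(b), the exact posterior probability of the nominal 95% interval $\bar q_t\pm1.96s_t$ is

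$$2F_{\mathcal N}\Big(1.96\big/\sqrt{1+q_t(\phi_t-1)}\Big)-1+o_{\mathbb P}(1),$$

where $F_{\mathcal N}$ is the standard normal distribution function. At a fixed time, the interval is asymptotically calibrated if and only if $\phi_t=1$.

The discrepancy can be arbitrarily large. In Proposition 1(b), take $\vartheta=0$ and observe $S\to E$. Keeping only the contribution of $g_0$ to the variance,

$$\phi_t\ge\frac{a_0(1-a_0)(\partial N_t^\circ/\partial a_0)^2}{N_t^\circ}\longrightarrow\beta\,[M(\beta)^{t-1}]^{(2,2)}\qquad\text{as }a_0\downarrow0 .$$

The right side grows geometrically in $t$. For suitable fixed $t$ and $a_0$, the limiting coverage is therefore as close to zero as we please. Replacing $s_t$ by $\tilde s_t$ restores 95%.

### 5.4 Endemic models

Our last result shows that Theorem 2(a) is false under Assumption 1 alone.

**Proposition 2.** Let Assumption 1 hold with $K$ independent of $t$, and put $F(v)=\Phi(v)^\top\mathbf 1$. Suppose $\inf_tN_t^\circ>0$ and $\nu_t\to\nu_\infty$. Suppose also that $F$ is a strict contraction, in some norm, on a neighbourhood of $\nu_\infty$ in the simplex. Let the $q_t$ follow their prior. Then there is $u_1>0$ such that, almost surely, for all large $n$ and all $t\le u_1n$,

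$$|\bar\Lambda_t/n-N_t|+|Z_t/n-N_t|+|\bar q_t-q_t|\le C\big(t/n+\sqrt{\log n/n}\big).$$

For each $0<u\le u_1$, almost surely,

$$\limsup_{n\to\infty}\Big|\,|\bar\lambda_{\lfloor un\rfloor}|/n-1-u\{1-f(1)\}\Big|\le Cu^2 .$$

Thus recovery holds over every horizon $o(n)$. If $f(1)\ne1$, as is the case whenever $\mu\le1/2$, it fails over every horizon of order $n$, because $|x_t|=n$.

*Proof.* Suppose probability vectors satisfy $|v_0-\nu_0|\le h$ and $|v_t-F(v_{t-1})|\le h$, with $h$ small. Then $|v_t-\nu_t|\le Ch$ throughout. To see this, use the Lipschitz bound until $\nu_t$ stays well inside the contraction neighbourhood, and the contraction afterwards. By Hoeffding's inequality and Borel–Cantelli, this applies to $x_t/n$ for $t\le n$, with $h=C\sqrt{\log n/n}$. The bound for $Z_t$ follows.

Put $B=4/\inf_tN_t^\circ$, and suppose inductively that $|d_s|\le B^2/\sigma^2$ for $s<t\le u_1n$. For small $u_1$, the masses $|\bar\lambda_s|=n+\sum_{w\le s}d_w$ lie in $[n/2,2n]$. The vectors $\eta(\bar\lambda_s)$ then satisfy the condition above with $h=C/n$. So $\Lambda_t^\circ\ge n/B\geq y_t/B$ for large $n$, and Lemma 1(b) closes the induction. Hence $|\Lambda_t-nN_t|+|\bar\Lambda_t-nN_t|\le Ct$, and (2) with Hoeffding's inequality gives the bound for $\bar q_t$.

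Finally, $d_t=\psi(\bar q_t)=\psi(q_t)+O(t/n+\sqrt{\log n/n})$, and

$$\mathbb E\psi(q_t)=-\int_0^1qf'(q)\,dq=1-f(1).$$

Sum over $t\le un$ and apply Hoeffding's inequality once more. ∎

## 6 Discussion and limitations

Over a single outbreak, the accuracy of LawPAL is governed by the numbers infected at the start and at the end of the observation period. For a fixed initial distribution, over-dispersed reports reveal almost nothing about the demographic fluctuations. This explains why the likelihood is accurate while the credible intervals need a correction.

All our results take the transmission parameters as known. Theorem 4 fixes $\pi_0$, and its part (b) gives no rate. We removed the term $\varepsilon(T-t_*)_+$ for fixed models and for the one-group SEIR family, but do not know whether it is needed in general. We also do not claim that the rate $\varepsilon$ for the states is optimal among all filters when $a_0\to0$. Section 5.2 shows that tracking outbreaks from a bounded number of cases requires a change to the algorithm.

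## References

Barbour, A. D., K. Hamza, H. Kaspi, and F. C. Klebaner (2015). Escape from the boundary in Markov population processes. *Advances in Applied Probability* 47, 1190–1211.

Barbour, A. D. and G. Reinert (2013). Approximating the epidemic curve. *Electronic Journal of Probability* 18.

Fintzi, J., J. Wakefield, and V. N. Minin (2022). A linear noise approximation for stochastic epidemic models fit to partially observed incidence counts. *Biometrics* 78.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hao, Y., A. A. Abkemeier, and E. L. Ionides (2024). Poisson approximate likelihood compared to the particle filter. arXiv:2409.12173.

Kurtz, T. G. (1971). Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *Journal of Applied Probability* 8, 344–356.

Narci, R., M. Delattre, C. Larédo, and E. Vergu (2021). Inference for partially observed epidemic dynamics guided by Kalman filtering techniques. *Computational Statistics & Data Analysis* 164.

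Pein, F., L. Rimella, and G. Romano (2026). Fast detection of abrupt changes in epidemiological models. arXiv:2612.13515.

Rimella, L., N. Whiteley, C. Jewell, P. Fearnhead, and M. Whitehouse (2025). Scalable calibration of individual-based epidemic models through categorical approximations. arXiv:2501.03950.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Whitehouse, M. (2025). Accelerated inference for stochastic compartmental models with over-dispersed partial observations. arXiv:2505.06935.

Whitehouse, M., N. Whiteley, and L. Rimella (2023). Consistent and fast inference in compartmental models of epidemics using Poisson approximate likelihoods. *Journal of the Royal Statistical Society, Series B* 85, 1173–1203.

Whiteley, N. and L. Rimella (2021). Inference in stochastic epidemic models via multinomial approximations. *AISTATS*. arXiv:2006.13700.
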